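\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Short Proof That Integer-Weighted Rank Functions of Binary Matroids Are Entropic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted rank of a set in a matroid is the largest weight of an independent subset. Rashid, Ghasemi and Ebrahimi proved that this function is entropic when the matroid is binary and the weights are non-negative integers, and observed that the same holds over any finite field $\F_q$ if entropy is measured in base $q$. We give a short, self-contained proof of both statements. We keep their random variables but need no algorithm or exchange argument for maximum weight bases: a minimal subset carrying all the entropy is independent, and monotonicity of entropy forces its weight to be maximum. For graphic matroids with non-negative integer weights, the argument works in every integer base $k\geq 2$.
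\end{abstract}

\section*{Introduction}
The joint entropies of finitely many random variables form a non-decreasing submodular set function, and a set function that arises in this way is called entropic. Not every non-decreasing submodular function does \cite{yeung2008}, so it is useful to have explicit families that do. The basic family consists of the rank functions of matroids representable over $\F_q$, with entropy in base $q$; see Abbe and Spirkl \cite[Lemma 3]{abbe2019}.

In \cite[Theorem 2]{rashid2022}, Rashid, Ghasemi and Ebrahimi extend this fact to weighted rank functions with non-negative integer weights. Their proof rests on the optimality of the reverse-delete algorithm, which repeatedly discards a lightest element of a circuit. They justify the algorithm by a base exchange argument and then track the entropy of suitable random variables as it runs. A shorter proof can be assembled from known results. The optimality of the greedy algorithm \cite{edmonds1971} expresses a weighted rank function as a sum of ordinary rank functions \cite[Appendix C.2]{balkanski2018}, and the summands can be realized independently. Both proofs first solve the maximum weight base problem and then match its solution with an entropy.

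In this paper we show that the first of these tasks can be dropped. If every independent set has entropy equal to its weight, then an independent subset of $A$ that carries all the entropy of $A$ is automatically a heaviest one. It only remains to see that such a subset exists, and any minimal subset carrying all the entropy will do.

The random variables are those of \cite{rashid2022}, written as a random linear map in the standard way (compare \cite{hammer2000}). The two properties of them that we use correspond to Lemmas 2 and 3 of \cite{rashid2022}, and each is proved here in a few lines. Our contribution is the minimality and monotonicity argument that replaces the optimization step.

After fixing notation, we state the results and prove them. We end by comparing the proof with the two above and explaining the role of the base of the logarithm.

\section*{Preliminaries}
We recall the few notions that we need about matroids \cite{oxley2006} and entropy \cite{yeung2008}.

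\subsection{Matroid Theory}
We write $\mathcal{M}=(M,\mathcal{I})$ for a matroid with finite ground set $M$ and family of independent sets $\mathcal{I}$. It is \textit{representable} over $\F_q$ if there are vectors $(v_e)_{e\in M}$ in a finite-dimensional $\F_q$-space $V$ such that $I\in\mathcal{I}$ exactly when $(v_e)_{e\in I}$ is linearly independent. For $q=2$ it is called \textit{binary}. It is \textit{graphic} if $M$ is the edge set of a finite graph, possibly with loops and parallel edges, and $\mathcal{I}$ consists of the edge sets containing no cycle. We use nothing about matroids beyond these definitions.

\subsection{Information Theory}
All random variables take finitely many values. For an integer $q\geq 2$, the \textit{entropy in base $q$} is
\[
H(Z)=-\sum_z p(z)\log_q p(z).
\]
A uniformly random string of $s$ symbols from an alphabet of size $q$ has entropy $s$. The only inequality we need is that applying a function cannot increase entropy.

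For a family $(Y_e)_{e\in M}$ and $A\subseteq M$, put $Y_A=(Y_e)_{e\in A}$. The inequality gives \textit{monotonicity}: $H(Y_I)\leq H(Y_A)$ for $I\subseteq A$, with equality if $Y_A$ is a function of $Y_I$. A set function $h$ on $M$ is \textit{entropic in base $q$} if some family satisfies $H(Y_A)=h(A)$ for all $A\subseteq M$. When no base is named, the base is $2$.

\section*{Problem Formulation and Results}
For non-negative weights $w$ on $M$, write $w(I)=\sum_{e\in I}w(e)$. The \textit{weighted rank function} of $\mathcal{M}$ is
\[
\phi_w(A)=\max\{w(I): I\subseteq A,\ I\in\mathcal{I}\}.
\]
The problem is to realize $\phi_w$ by random variables. The case $q=2$ of the following statement is the main theorem, Theorem 2, of \cite{rashid2022}. The general case is stated in the Discussion of that paper.

\begin{theorem}\label{thm:main}
If $\mathcal{M}$ is representable over $\F_q$ and $w:M\to\Z^{\geq 0}$, then $\phi_w$ is entropic in base $q$.
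\end{theorem}

For graphic matroids, the base need not be a prime power.

\begin{theorem}\label{thm:graphic}
If $\mathcal{M}$ is graphic, $w:M\to\Z^{\geq 0}$ and $k\geq 2$ is an integer, then $\phi_w$ is entropic in base $k$.
\end{theorem}

In bits, Theorem \ref{thm:graphic} realizes the weights $w(e)\log_2 k$. Taking $w=1$ recovers \cite[Theorem 4]{rashid2022}, whose remaining case $k=1$ concerns the zero function.

\section*{Technical Details of the Proofs}

\begin{proof}[Proof (Theorem \ref{thm:main})]
Let the vectors $v_e\in V$ represent $\mathcal{M}$, and let $W$ be a positive integer at least as large as every weight. Choose a linear map $L:V\to\F_q^{W}$ uniformly at random, and set
\[
Y_e=\text{the first $w(e)$ coordinates of } L(v_e).
\]
Linear maps correspond bijectively to their lists of values on a basis, so the values of $L$ on any basis of $V$ are independent and uniform. Since linearly independent vectors extend to a basis,
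\begin{equation}\label{eq:indep}
H(Y_I)=w(I)\qquad\text{for all } I\in\mathcal{I}.
\end{equation}

Given $A\subseteq M$, take a minimal $B\subseteq A$ with $H(Y_B)=H(Y_A)$. Then $B$ is independent. Otherwise, take a non-trivial linear relation among its vectors, and solve it for a lightest element $e$ with non-zero coefficient. Applying $L$ expresses $L(v_e)$ as a fixed linear combination of vectors $L(v_f)$ with $f\in B\setminus\{e\}$ and $w(f)\geq w(e)$. The first $w(e)$ coordinates of each such $L(v_f)$ are part of $Y_f$. So $Y_e$ is a function of $Y_{B\setminus\{e\}}$, contrary to the minimality of $B$.

By \eqref{eq:indep} and monotonicity, every independent $I\subseteq A$ satisfies
\begin{equation}\label{eq:chain}
w(I)=H(Y_I)\leq H(Y_A)=H(Y_B)=w(B).
\end{equation}
As $B$ is itself such a set, $\phi_w(A)=w(B)=H(Y_A)$.
\end{proof}

Degenerate cases need no separate treatment. Ties between weights may be broken arbitrarily. If $w(e)=0$, then $Y_e$ is the empty string. If the relation has a single term, then $v_e=0$, the linear combination is empty, and $Y_e$ is constant.

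\begin{proof}[Proof (Theorem \ref{thm:graphic})]
Take $W$ as above, orient the edges, and give the vertices independent uniform labels $X_u\in(\Z/k\Z)^W$. For an edge $e$ from $u$ to $v$, let $D_e=X_v-X_u$, and let $Y_e$ consist of the first $w(e)$ coordinates of $D_e$.

If $I$ is a forest, pick a root in each of its components, including isolated vertices. Each choice of the root labels and of $(D_e)_{e\in I}$ comes from exactly one labelling. Hence these $D_e$ are independent and uniform, and \eqref{eq:indep} holds in base $k$.

Again take a minimal $B\subseteq A$ with $H(Y_B)=H(Y_A)$. Around a cycle, the $D_e$ sum to zero with signs $\pm1$. So for a lightest edge $e$ of the cycle, $Y_e$ is a function of the variables on its other edges. Thus $B$ contains no cycle, and \eqref{eq:chain} finishes the proof as before.
\end{proof}

\section*{Discussion}
We first describe what the proof saves. Compared with \cite{rashid2022}, it needs neither the reverse-delete lemma and its exchange argument (Lemma 1 there) nor the quoted result on statistical independence (Proposition 3 there).

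The simplest other proof that we know is the one outlined in the Introduction. We have not seen it written out, but regard it as known. With $r$ the rank function and $M_t=\{e:w(e)\geq t\}$, it uses the identity
\begin{equation}\label{eq:levels}
\phi_w(A)=\sum_{t=1}^{W} r(A\cap M_t).
\end{equation}
In full, that proof has four steps:
\begin{enumerate}
\item Count $w(I)$ level by level to get ``$\leq$'' in \eqref{eq:levels}.
\item Greedily build one independent set that meets every $A\cap M_t$ in a base of that set, to get ``$\geq$''.
\item Prove the unweighted theorem, and apply it to each function $A\mapsto r(A\cap M_t)$.
\item Join independent realizations of the $W$ summands and add their entropies.
\end{enumerate}
Our whole proof is about as long as a direct proof of step 3 alone. Indeed, for $w=1$ it reduces to the familiar argument that a minimal spanning subset is a basis. General weights add only the truncation in the definition of $Y_e$, the word ``lightest'', and the inequality in \eqref{eq:chain}.

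For matroids representable over a finite field, the optimization results that we avoided now follow as consequences. Discarding a lightest element of a circuit does not change the entropy, so by \eqref{eq:chain} every run of reverse-delete ends in an independent set of maximum weight. Likewise, the $W$ coordinate functions of $L$ are independent, and computing $H(Y_A)$ one coordinate at a time gives \eqref{eq:levels}.

Our second point concerns the base of the logarithm. The abstract of \cite{rashid2022} speaks of fields of characteristic 2, while its Theorem 2 is stated for $\F_2$. Theorem \ref{thm:main} covers every field $\F_{2^s}$ with entropy in base $2^s$. In bits, this covers all non-negative integer weights divisible by $s$. Some restriction of this kind is necessary: the uniform matroid $U_{2,4}$ is representable over $\F_4$, but its rank function $A\mapsto\min\{|A|,2\}$ is not entropic in bits \cite[Lemma 27]{ke2026}.

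\end{document}
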